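# When Single Views Determine the Depth of Random 3D Scenes

Claude

*Autonomous unpublished manuscript*

**Abstract.** What can a 3D generative model learn about geometry if it sees each training object only once? Existing guarantees assume that the distribution of images determines the distribution of shapes. We establish how much of this holds for opaque scenes and pinhole cameras, with no restriction on occlusion or latent dimension. For textured matte scenes and algebraic camera sets, single views determine the joint law of depth along a family of rays if and only if the family has one ray and the camera can move along it. Thus cameras filling an open set force every per-pixel depth law to be correct, cameras on a sphere do not, and no camera set determines every shape distribution. With view-dependent color of spherical-harmonic degree $L$, the positive result persists up to a depth error of order $L$ divided by the texture gradient. The minimax rate for learning a depth law from $n$ images is $\Theta(1/\log n)$. Finally, when the data have $m$ latent dimensions, each image fixes its inverse depth map up to at most $m/2$ degrees of freedom.

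## 1 Introduction

3D-aware generative models are trained on collections that contain one picture of each object [7, 8]. The model samples a scene, renders it, and is adjusted until its renderings are distributed like the data. Its samples are then used as 3D shapes.

The theory behind this practice is conditional. AmbientGAN [6] recovers the true distribution provided that only one distribution produces the observed measurements. Szabó and Favaro [16] carry this argument over to rendered surfaces. They assume uniqueness, and note that symmetries can violate it. This leaves open the question of *which geometric quantities the image distribution does determine*. Triangulation is unavailable because no object appears twice, and linear tomography is unavailable because surfaces occlude one another.

We answer this question for depth. Slide a camera backward along one of its rays. The visible point does not change, whatever the occlusions are, and the image gradient at that pixel changes linearly. For a matte surface, the ratio of intercept to slope is the depth. Although each camera position shows a different object, the laws of the gradient determine the law of this ratio. We then show that nothing more survives in general, by hiding correlations in the scale ambiguity of a pinhole image.

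Our contributions are:

- We prove that single views determine the depth law along any ray on which the camera can slide, and we bound the error that view-dependent color can cause.
- We prove the converse: identifiability fails for algebraic camera sets that do not allow this motion, and it fails for two rays even when all cameras are available.
- We find the minimax rate of estimation, which is exponentially slower than with two views per object.
- We show that low latent dimension constrains the depth map of each individual image.

**Scope.** Scenes are opaque, camera positions are known, and images have unlimited resolution. Translucent scenes are not covered. The counterexamples are exact, but we do not claim that their geometric discrepancy is large.

## 2 Related Work

**Learning distributions from lossy measurements.** Uniqueness is known for several linear measurement models [6], and there are conditions for learning a low-dimensional signal set from linear operators [17]. In cryo-EM, three moments generically determine a single volume under a finite-dimensional condition [2]. We know of no earlier identifiability theorem for unrestricted distributions of occluding surfaces.

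**Shape and radiance in a single scene.** Depth can be read from derivatives of a light field [1, 12], and its uniqueness for one matte scene is analyzed in [3]. Unrestricted view dependence destroys uniqueness [19]. Wang and Miller [18] show, in a first-hit model, that hiding a depth error $\Delta z$ behind a texture of frequency $k$ requires degree about $k\Delta z$. All these works observe the same scene repeatedly. We use the great-circle bound of [18] and obtain their threshold for distributions.

**Random coefficients and projections.** Recovering the law of $(G,A)$ from the laws of $G+tA$ is the random coefficient problem [4]. For a bounded range of $t$, the usual theory imposes tail conditions [15], and logarithmic rates occur [11]. Grazing rays produce heavy tails, so we give an argument that needs no tail condition. Constructing invisible measures from a polynomial in the Fourier domain is a device from sharp Cramér–Wold theorems [10]. Relief transformations of a single image are classical [14], as is the passage from moments to Wasserstein distance (see [13]).

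## 3 Background and Motivation

### 3.1 Opaque Scenes and Angular Capacity

Fix a closed ball $B\subset\mathbb R^3$. A *scene* is a compact set $S\subset B$ with a color function $F:S\times\mathbb S^2\to[-1,1]^3$. A camera is a point $c\notin B$. The depth and color of the ray $(c,\omega)$ are
$$Z(c,\omega)=\min\{z>0:c+z\omega\in S\},\qquad I_c(\omega)=F(c+Z\omega,\omega).$$
A ray that misses $S$ has $Z=\infty$ and color $0$. The function $I_c$ is the *image*.

The scene has *angular capacity* $L$ if every channel of $F(x,\cdot)$ is $L$-Lipschitz on the sphere for every $x$. Spherical harmonics of degree at most $L$ with values in $[-1,1]$ qualify. On each great circle they are trigonometric polynomials of degree at most $L$ [18], so Bernstein's inequality applies. A scene with $L=0$ is *matte*.

### 3.2 Learning Through a Renderer

Let $\mathcal C\subset\mathbb R^3\setminus B$ be the set of cameras. Two random scenes are *$\mathcal C$-equivalent* if, for every $c\in\mathcal C$, their images have the same finite-dimensional distributions. No method that sees one image per scene can distinguish them.

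One may think of the first scene as the data and the second as a perfectly trained generator. Quantities belonging to the second carry a prime. We assume throughout that depths, colors and the regularity event below are jointly measurable in the scene and the ray.

## 4 Setup and the Sliding-Camera Principle

### 4.1 Regular Rays and Two Gradients

A ray is *regular* if it misses $S$, or if $Z$ is $C^1$ near the ray and $F$ agrees with a $C^1$ function near the hit point and direction. Regularity only excludes events such as hitting an edge exactly. It allows any amount of occlusion.

**Assumption 1 (Regular ray, bounded capacity).** In both random scenes, almost surely, the ray $(c,\omega)$ is regular and the angular capacity is at most $L$.

Fix a unit vector $e\perp\omega$. Put $\omega_\alpha=\omega\cos\alpha+e\sin\alpha$ and $d_0=\operatorname{dist}(c,B)$. Let $\Lambda(c,\omega)$ be the first channel of $I_c(\omega)$. For $|t|\le d_0/2$, define
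$$G_t=\frac{d}{d\alpha}\Lambda(c-t\omega,\omega_\alpha)\Big|_{\alpha=0},\qquad A=\frac{d}{ds}\Lambda(c+se,\omega)\Big|_{s=0}.$$
Write $G=G_0$ and $Y=I_c(\omega)$. The *image gradient* $G_t$ can be computed from one image. The *texture gradient* $A$ cannot. We call the ray *textured* when $G\ne0$.

### 4.2 Depth as a Ratio of Regression Coefficients

**Proposition 1 (Sliding camera).** *Under Assumption 1, $G_t=G+tA$. If the ray misses, then $G=A=0$. If it hits, then*
$$|G-ZA|\le L.\tag{1}$$
*In particular, $|A|\le(|G|+L)/d_0$.*

The proof differentiates along the rays through the visible point (Appendix A). Cameras on the line of the ray therefore sample a linear model with random coefficients.

## 5 One Ray: Why Sliding Reveals the Law of Depth

**Assumption 2 (Sliding is possible).** The two scenes are $\mathcal C$-equivalent, and $c-t\omega\in\mathcal C$ for all sufficiently small $|t|$.

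The first step shows that the conditional moments of $A$ and $A'$ can differ only by polynomials.

**Lemma 1 (Polynomial defect).** *Under Assumptions 1 and 2, fix a Borel set $E$ of colors and an integer $j\ge0$. The signed measure*
$$m_j(dg)=\mathbb E[A^j;\,Y\in E,\,G\in dg]-\mathbb E[A'^j;\,Y'\in E,\,G'\in dg]$$
*equals $p_j(g)\,dg$, where $p_j$ is zero or a polynomial of degree at most $j-2$. Moreover,*
$$\int_{\mathbb R}\frac{|p_j(g)|}{(|g|+L)^j}\,dg\le 2d_0^{-j}.\tag{2}$$

**Proposition 2 (One-ray identifiability).** *Under Assumptions 1 and 2, the following hold.*

*(i) If $L=0$, then $(Y,G,Z)$ on $\{G\ne0\}$ and $(Y',G',Z')$ on $\{G'\ne0\}$ have the same law.*

*(ii) If all moments of $G$ are finite, there is a coupling in which $(Y,G,A)=(Y',G',A')$ and*
$$|Z-Z'|\le 2L/|A|\quad\text{whenever }A\ne0.$$

*(iii) With no moment condition, for every real $\eta$ and an absolute constant $K_0$,*
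$$\Big|\mathbb E[e^{i\eta/Z};G\ne0]-\mathbb E[e^{i\eta/Z'};G'\ne0]\Big|\le K_0\,\mathbb E\Big[\min\Big\{1,\frac{L|\eta|}{d_0|G|}\Big\};G\ne0\Big].$$

In cases (i) and (ii), integrability forces every $p_j$ to vanish. In case (iii), we sum the polynomials into an entire function whose exponential type is proportional to $L$. Appendix B gives the details.

A generator that matches the images therefore cannot systematically flatten or displace textured surfaces, unless its angular capacity is comparable to the displacement times the texture gradient.

## 6 The Blind Spots: Scale Ambiguity Hides Correlations

### 6.1 Invisible Perturbations

For small $T=(\tau,\tau_0)\in\mathbb R^3\times\mathbb R$, move a compact matte patch, together with its colors, by
$$x\mapsto\frac{x+\tau}{1+\tau_0}.\tag{3}$$
A camera $c$ sees only $\pi_cT=\tau-\tau_0c$. It is blind to the direction $(c,1)$. With several patches, we can find a perturbation to which all cameras are blind at once.

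**Lemma 2 (Invisible perturbations).** *Place finitely many patches in the interiors of disjoint closed balls in $B$. Move $N$ of them by $T_1,\dots,T_N$. Let $P$ be a real polynomial on $(\mathbb R^4)^N$, homogeneous of degree $k\ge1$ in each argument. Suppose that $P$ vanishes on $((c,1)^\perp)^N$ for each $c\in\mathcal C$, and that $P(\xi_1,\dots,\xi_N)\ne0$.*

*Then any neighborhood of the origin carries two probability densities for $(T_1,\dots,T_N)$ that give $\mathcal C$-equivalent scenes and assign different probabilities to $\{\xi_i\cdot T_i>0\text{ for all }i\}$.*

### 6.2 Occlusion Turns Correlations into Depth

The event in Lemma 2 can be arranged to say that a ray passes some occluders and then lands beyond a given point. In the next two propositions, the rays meet the interior of $B$. The scenes are finite unions of matte squares, and the stated rays are almost surely regular and textured.

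**Proposition 3 (Cameras on a surface).** *Suppose that a polynomial $q$ vanishes on $\mathcal C$ but not identically on the line of a given ray. Then two $\mathcal C$-equivalent scenes have different depth laws along that ray.*

**Proposition 4 (Two or more rays).** *Take finitely many rays, at least two, on distinct lines. Then two scenes that are equivalent for all cameras outside $B$ have different joint depth laws along these rays.*

The proofs use three and four moving patches, respectively (Appendix C).

### 6.3 Ambiguity Without Symmetry

Uniqueness of the whole distribution also fails for deformations of a single object with no symmetry.

**Proposition 5 (Twin distributions).** *Take any matte scene in the interior of $B$, and let $\varepsilon>0$ be small. Deform it by the projective map with matrix $\mathrm{Id}+\varepsilon R$. Drawing $R$ uniformly from $SO(4)$ or from $O(4)\setminus SO(4)$ gives two scenes that are equivalent for all cameras. If the original has five points in general position, each with a color that occurs nowhere else, then the two families have no scene in common.*

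Each camera pairs the two families through a different reflection (Appendix D).

## 7 Combining Both Sides: The Identifiability Boundary

**Theorem 1 (What single views determine).** *Let $\mathcal C\subset\mathbb R^3\setminus B$ be a relatively open subset of a real algebraic set, which may be all of $\mathbb R^3$. Take $N\ge1$ rays on distinct lines, each starting in $\mathcal C$ and meeting the interior of $B$. Consider all matte random scenes for which these rays are almost surely regular and textured.*

*The image laws on $\mathcal C$ determine the joint law of the $N$ depths throughout this class if and only if $N=1$ and $\mathcal C$ contains a segment of the ray's line around its starting point.*

*Proof.* Sufficiency is Proposition 2(i). Proposition 4 excludes $N\ge2$. For $N=1$, write $\mathcal C=\{q=0\}\cap U$ with $q$ a polynomial and $U$ open. If $\mathcal C$ contains no such segment, then $q$ does not vanish identically on the line, and Proposition 3 applies. ∎

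An open set of cameras identifies the depth law at every such pixel. A sphere of cameras, a common choice in practice [7, 8], contains no segment and guarantees this at no pixel.

## 8 Consequences for Learning

### 8.1 The Price of a Single View

Let $\mathcal C$ be a closed ball centered at $c$ and disjoint from $B$. Fix a ray from $c$ that meets the interior of $B$. Let $\mathcal P$ contain the matte random scenes for which, almost surely, this ray is regular and $1/2\le|A|\le2$.

A learner chooses $n$ cameras in $\mathcal C$, possibly adaptively. Each returns the full image of a fresh scene. Write $W_1$ for the Wasserstein distance.

**Theorem 2 (Minimax rate).** *With constants depending only on $B$, $\mathcal C$ and the ray,*
$$\inf_{\text{learners}}\ \sup_{\mathcal P}\ \mathbb E\,W_1\big(\widehat\nu,\operatorname{law}(Z)\big)\asymp\frac1{\log n}.$$

The upper bound matches moments, and the lower bound hides a fine oscillation in the depth law (Appendix E). Accuracy $\delta$ thus costs $e^{\Theta(1/\delta)}$ images. With two views of each scene, $Z=tG/(G_t-G)$ is observed, and $O(\delta^{-2})$ scenes suffice.

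### 8.2 Low Latent Dimension Constrains Each Depth Map

Let $\mathcal C$ now be a $C^1$ submanifold of dimension two or three, such as a sphere. Let $\Omega\subset\mathbb S^2$ be a countable dense set of pixels.

**Assumption 3 (Latent dimension $m$).** The data scene is a function of a random $\zeta\in\mathbb R^m$. For each $c\in\mathcal C$, the following hold almost surely. Every $I_c(\omega)$ with $\omega\in\Omega$ is $C^1$ in $(\zeta,c)$ near the realized value. The functions $\partial I_c/\partial\zeta_i$ on $\Omega$ are linearly independent.

Let $H$ be the span of these $m$ functions. Let $\nabla I(\omega):\mathbb R^3\to\mathbb R^3$ be the derivative of the image, extended to be constant along rays from the origin. Define
$$\Psi=\{\psi:\Omega\to\mathbb R\ :\ \psi\,\nabla I\,v\in H\text{ for every }v\text{ tangent to }\mathcal C\text{ at }c\}.$$

**Theorem 3 (Depth maps).** *Let two matte scenes be $\mathcal C$-equivalent, with each ray in $\mathcal C\times\Omega$ almost surely regular. Let the first satisfy Assumption 3. For almost every $c$, in every coupling under which the images agree on $\Omega$, we have $1/Z'-1/Z\in\Psi$ almost surely. Moreover:*

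*(i) Fix tangent vectors $v_1,v_2$. Restricted to the pixels where $\nabla I\,v_1$ and $\nabla I\,v_2$ are linearly independent, $\Psi$ has dimension at most $m/2$.*

*(ii) Suppose that no nonzero element of $H$ lies in the range of $\nabla I(\omega)$ at every pixel. Then $Z'=Z$ wherever $\nabla I\,v\ne0$ for some tangent $v$.*

The hypothesis in (ii) says that no latent direction acts as a pure image warp. No bound is placed on the latent dimension of the generator. The proof is in Appendix F.

## 9 Conclusion & Discussion

Matching single-view image distributions guarantees correct depth statistics one ray at a time, provided the camera can move along that ray and the texture is strong relative to the angular capacity. Without further assumptions it guarantees no joint depth law, and even the one-ray law takes exponentially many images to learn.

**Effect of priors.** The negative results are worst-case statements. Theorem 3 shows that structure in the data can restore much more, even for cameras on a sphere. Its condition for exact recovery is sufficient, and we do not claim that it is necessary.

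# Supplementary Material

## A Proof of the Sliding-Camera Proposition

If the ray misses the compact set $S$, so do all nearby rays, and $G_t=A=0$.

Otherwise $\Lambda$ is $C^1$ near $(c,\omega)$. Moving the origin of a ray along its own line, while staying outside $B$, does not change its color. Hence, for small $\alpha$,
$$\Lambda(c-t\omega,\omega_\alpha)=\Lambda(c-t\omega+t\omega_\alpha,\omega_\alpha).$$
Differentiating gives $G_t=G+tA$.

Let $x=c+Z\omega$ and $c_\alpha=x-Z\omega_\alpha$. The ray $(c_\alpha,\omega_\alpha)$ reaches $x\in S$ at distance $Z$. Its depth is therefore at most $Z$, with equality at $\alpha=0$. So its depth, and hence its hit point, has derivative zero at $\alpha=0$. Differentiating $\Lambda(c_\alpha,\omega_\alpha)$ in two ways gives
$$G-ZA=\frac{d}{d\alpha}F_1(x,\omega_\alpha)\Big|_{\alpha=0},$$
where $F_1$ is the first channel. The right side is at most $L$ in absolute value. The last claim follows from $Z\ge d_0$. ∎

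## B Identification Along One Ray

We use two standard facts.

**(F1)** A polynomial of degree at most $j$, where $j\ge1$, has sum of absolute coefficients at most $K^j$ times its $L^1[-1,1]$ norm. Here $K\ge1$ is absolute. This follows from the Legendre expansion. The same holds in two variables on a fixed rectangle, with $K$ depending on the rectangle.

**(F2)** An entire function $f$ of exponential type at most $2$ that is integrable on $\mathbb R$ satisfies $|f(w)|\le e^{2|\operatorname{Im}w|}\|f\|_{L^1(\mathbb R)}$. This follows from the Paley–Wiener theorem [5, Chapter 6].

### B.1 Proof of Lemma 1

The pair $(Y,G_t)$ is a measurable function of countably many pixels of the image from $c-t\omega$. So $(Y,G+tA)$ and $(Y',G'+tA')$ have the same law for small $|t|$. For $\varphi\in C_c^\infty(\mathbb R)$,
$$\mathbb E[\varphi(G+tA);Y\in E]=\mathbb E[\varphi(G'+tA');Y'\in E].$$
For $|t|\le d_0/2$, Proposition 1 gives $|G+tA|\ge(|G|-L)/2$. The integrand therefore vanishes outside a fixed event on which $G$ and $A$ are bounded. The same is true on the right.

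We may thus differentiate $j$ times at $t=0$, obtaining $\int\varphi^{(j)}\,dm_j=0$. A distribution whose $j$-th derivative vanishes is a polynomial of degree less than $j$. In particular, $m_0=0$.

Let $\mu$ be the common law of $G$ and $G'$. As measures,
$$|m_j|\le2d_0^{-j}(|g|+L)^j\mu,$$
which gives (2). Convergence of (2) at infinity excludes degree $j-1$. ∎

### B.2 Proof of Proposition 2(i) and (ii)

If $L=0$, a nonzero polynomial of degree less than $j$ makes (2) diverge at the origin. If all moments of $G$ are finite, then $m_j$ is a finite measure, so $p_j$ is integrable on $\mathbb R$. In either case $p_j=0$ for all $j$ and $E$.

Fix a bounded Borel set $J\subset\mathbb R$. The law of $A$ on $\{Y\in E,G\in J\}$ and its primed counterpart are compactly supported measures with equal moments. They coincide. Hence $(Y,G,A)$ and $(Y',G',A')$ have the same law.

For $L=0$, equation (1) gives $Z=G/A$ on $\{G\ne0\}$, proving (i). For (ii), draw the common triple, and then draw $Z$ and $Z'$ from their conditional laws. When $A\ne0$, both rays hit, and (1) gives $|A|\,|Z-Z'|\le2L$. ∎

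### B.3 Proof of Proposition 2(iii)

By (i) and the equality of the laws of $G$ and $G'$, we may assume $L>0$ and $\eta\ne0$. Let $E$ be the set of all colors.

*Step 1: an entire function.* Write $p_j(g)=\sum_{l\le j-2}a_{jl}(g/L)^l$. Restricting (2) to $[-L,L]$ and applying (F1) gives
$$\sum_l|a_{jl}|\le\frac2L\Big(\frac{2KL}{d_0}\Big)^j.$$
Consequently, for complex $w$,
$$|w^jp_j(1/w)|\le\frac2L\Big(\frac{2K}{d_0}\max\{1,L|w|\}\Big)^j.$$
The series
$$U(w)=\sum_{j\ge2}\frac{(i\eta)^j}{j!}\,w^jp_j(1/w)$$
therefore defines an entire function of exponential type at most $\sigma=2KL|\eta|/d_0$. It vanishes to order at least two at the origin.

*Step 2: its meaning.* On $\mathbb R\setminus\{0\}$, consider the complex measure
$$\lambda(dg)=\mathbb E[e^{i\eta A/G};G\in dg]-\mathbb E[e^{i\eta A'/G'};G'\in dg].$$
The ratios $A/G$ and $A'/G'$ are bounded when $g$ stays away from zero. Expanding the exponential shows that $\lambda(dg)=U(1/g)\,dg$. Also, $|\lambda|\le2\mu$.

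*Step 3: small gradients control large ones.* Put $V(w)=U(w/\sigma)$ and
$$M=\mathbb E[\min\{1,\sigma/|G|\};G\ne0].$$
The substitution $w=\sigma/g$ gives
$$\int_{\mathbb R}\frac{|V(w)|}{1+w^2}\,dw=\int\frac{\sigma}{\sigma^2+g^2}\,|\lambda|(dg)\le\frac{2M}{\sigma}.$$
Apply (F2) to $V(w)\big(\sin(w/2)/(w/2)\big)^2$. The second factor has type $1$, is $O((1+w^2)^{-1})$ on $\mathbb R$, and has no zero in the closed unit disc. Thus $|V|\le K_1M/\sigma$ on that disc, for an absolute $K_1$.

The double zero and the Schwarz lemma improve this to $|V(w)|\le K_1M|w|^2/\sigma$. Hence
$$|\lambda|(\{|g|>\sigma\})\le\frac{K_1M}{\sigma}\int_{|g|>\sigma}\frac{\sigma^2}{g^2}\,dg=2K_1M.$$
Since $|\lambda|(\{0<|g|\le\sigma\})\le2M$, the total variation of $\lambda$ is $O(M)$.

*Step 4: return to depth.* On $\{G\ne0\}$, equation (1) gives
$$|1/Z-A/G|\le L/(d_0|G|).$$
Replacing $A/G$ by $1/Z$ therefore changes the first expectation by at most $2M$, and likewise for the second. Finally, $M$ is at most $2K$ times the expectation on the right side of (iii). ∎

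## C Invisible Perturbations and Their Depth Laws

### C.1 Proof of Lemma 2

The identity
$$\frac{x+\tau}{1+\tau_0}-c=\frac{x+\pi_cT-c}{1+\tau_0}$$
shows that (3) is translation by $\pi_cT$ followed by a positive dilation about $c$. Such a dilation does not change the image of a patch from $c$.

For small $T_i$, each patch stays in its own ball. The order in which a ray meets these disjoint convex sets is fixed. So the full image from $c$ is a function of $(\pi_cT_1,\dots,\pi_cT_N)$.

Each $\xi_i$ is nonzero, by homogeneity. Use $s_i=\xi_i\cdot T_i$ as part of a linear coordinate system. Choose a product function $\varphi\in C_c^\infty(\mathbb R^{4N})$, supported near the origin, whose pushforward to $(s_1,\dots,s_N)$ is $\prod_ib(s_i)$ with $b^{(k-1)}(0)=1$.

Set $h=P(\partial)\varphi$, so that $\widehat h=i^{Nk}P\widehat\varphi$ and $\int h=0$. The range of the transpose of $\pi_c$ is $(c,1)^\perp$. Thus, for each $c\in\mathcal C$, the pushforward of $h$ under $(\pi_c,\dots,\pi_c)$ has zero Fourier transform, and vanishes.

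On the other hand,
$$P(\theta_1\xi_1,\dots,\theta_N\xi_N)=P(\xi_1,\dots,\xi_N)\prod_i\theta_i^k.$$
So the pushforward of $h$ to the variables $s_i$ is $P(\xi_1,\dots,\xi_N)\prod_ib^{(k)}(s_i)$. Its integral over the positive orthant is $(-1)^NP(\xi_1,\dots,\xi_N)\ne0$.

The positive and negative parts of $h$, divided by their common mass, are the required densities. ∎

### C.2 Screens and Shutters

To a plane through $p$ with unit normal $\mathbf n$, associate $\xi=(\mathbf n,-\mathbf n\cdot p)$. The map (3) moves this plane parallel to itself by the signed distance
$$\frac{\xi\cdot T}{1+\tau_0}.\tag{4}$$

Fix a ray with direction $\omega$ and a point $p$ on it in the interior of $B$. We use two kinds of small squares.

- A *screen* is centered at $p$, in a plane whose normal satisfies $\mathbf n\cdot\omega>0$. After a small move, the ray still meets it. By (4), it does so beyond $p$ exactly when $\xi\cdot T>0$.
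- A *shutter* is perpendicular to the ray and lies before $p$. The midpoint of one edge is on the ray. Its associated plane contains that edge and the ray, with normal pointing into the square. After a small move, the ray misses it exactly when $\xi\cdot T>0$.

With one screen and any number of shutters on a ray, the first hit lies beyond $p$ exactly when all these inequalities hold.

Color each square by $x\mapsto e\cdot(x-p)$ in the first channel. Whichever square is hit, $A=1+\tau_0\ne0$, so the ray is textured. It is regular unless it touches a shutter's edge, which has probability zero under a density.

### C.3 Proof of Proposition 3

We may assume that $\mathcal C$ is nonempty, so $q$ has degree $k\ge1$. Let $Q$ be its homogenization, with $Q(x,1)=q(x)$. Choose $p$ on the ray, interior to $B$, with $q(p)\ne0$.

Place one screen at $p$ and two shutters with different associated planes. Their vectors $\xi_1,\xi_2,\xi_3$ are linearly independent and orthogonal to $(p,1)$.

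Let $W$ be the cross product of three vectors in $\mathbb R^4$. It is trilinear, orthogonal to its arguments, and zero exactly when they are dependent. Put $P=Q\circ W$.

If all three arguments are orthogonal to $(c,1)$ for some $c\in\mathcal C$, then $W$ is a multiple of $(c,1)$, and $P=0$. But $W(\xi_1,\xi_2,\xi_3)$ is a nonzero multiple of $(p,1)$, so $P(\xi_1,\xi_2,\xi_3)\ne0$. Lemma 2 gives equivalent scenes with different probabilities that the first hit lies beyond $p$. ∎

### C.4 Proof of Proposition 4

On the first two rays choose points $p_1,p_2$, interior to $B$ and lying on none of the other lines. Choose skew lines $\ell_1\ni p_1$ and $\ell_2\ni p_2$, each different from the line of its ray.

On ray $i$, place a shutter whose associated plane is spanned by the ray and $\ell_i$. Also place a screen at $p_i$, in another plane containing $\ell_i$. Put a fixed screen on each remaining ray. Choose the squares in disjoint balls that meet only their own lines.

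The two planes for ray $i$ intersect in $\ell_i$. Skew lines have no common point, even at infinity. So the four vectors $\xi_1,\dots,\xi_4$ have no common nonzero orthogonal vector, and their determinant is nonzero.

The determinant vanishes on four vectors from any hyperplane $(c,1)^\perp$. Lemma 2 with $P=\det$ therefore applies to all cameras. It gives different probabilities that both first hits lie beyond their respective points $p_i$. ∎

## D Proof of the Twin-Distribution Proposition

Choose $\varepsilon$ so small that every matrix $\mathrm{Id}+\varepsilon R$ with $\|R\|\le1$ is invertible and maps $S$ into $B$ with positive last homogeneous coordinate.

Fix a camera $c$. Let $\rho$ be the orthogonal reflection of $\mathbb R^4$ along $(c,1)$. The map $R\mapsto\rho R$ exchanges the uniform laws on the two components of $O(4)$. It suffices to show that $R$ and $\rho R$ give the same image from $c$.

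For $s\in[0,1]$, put
$$M_s=\mathrm{Id}+\varepsilon\big((1-s)R+s\rho R\big).$$
For $x\in S$, write $M_s(x,1)=(y_s,w_s)$. The range of $M_s-M_0$ lies in the span of $(c,1)$, so $y_s-w_sc$ does not depend on $s$. Thus
$$\frac{y_s}{w_s}=c+\frac{y_0-w_0c}{w_s}$$
stays on one ray from $c$. Distinct points never collide, because $M_s$ is invertible. By continuity, their order on each ray is preserved, and so is the image.

For the last claim, suppose that $R\in SO(4)$ and $R'\in O(4)\setminus SO(4)$ give the same colored scene. The two projective maps agree at five points in general position. Hence $\mathrm{Id}+\varepsilon R=a(\mathrm{Id}+\varepsilon R')$ for some $a>0$, that is,
$$R=aR'+\kappa\,\mathrm{Id},\qquad\kappa=(a-1)/\varepsilon.$$
The matrix $R'$ has both $1$ and $-1$ as eigenvalues. So $\kappa+a$ and $\kappa-a$ are distinct real eigenvalues of the orthogonal matrix $R$. This forces $a=1$ and $R=R'$, a contradiction. ∎

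## E Proof of the Minimax Rate

Here $K$ and $\kappa$ denote positive constants that depend only on the fixed geometry and may change from line to line.

### E.1 Upper Bound

Put $a=|A|$ and $b=Z|A|$. The pair $(a,b)$ lies in a fixed rectangle on which $a\ge1/2$. The camera $c-t\omega$ reveals $|G_t|=b+ta$.

Take $k+1$ equally spaced values of $t$ in a fixed small interval $[0,t_0]$. Use $\lfloor n/(k+1)\rfloor$ images at each. For $j\le k$,
$$\mathbb E|G_t|^j=\sum_{l=0}^j\binom jl t^l\,\mathbb E[a^lb^{j-l}].$$
The Lagrange basis polynomials for these nodes have coefficients at most $K^k$. Interpolating the empirical moments therefore estimates all mixed moments of total degree at most $k$, with expected maximal error at most $K^k/\sqrt n$.

From a countable dense family of probability measures on the rectangle, choose one whose moments are closest to these estimates in the maximum norm, up to $n^{-1/2}$. Its moment error obeys a bound of the same form. Let $\widehat\nu$ be its image under $(a,b)\mapsto b/a$.

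If $f$ is $1$-Lipschitz with $f(0)=0$, then $f(b/a)$ is bounded by $K$ and $K$-Lipschitz on the rectangle. By Jackson's theorem [9], a polynomial of total degree at most $k$ approximates it uniformly within $K/k$. By (F1), that polynomial has coefficient sum at most $K^k$. Kantorovich duality gives
$$\mathbb E\,W_1\big(\widehat\nu,\operatorname{law}(Z)\big)\le\frac Kk+\frac{K^k}{\sqrt n}.$$
Take $k=\lfloor\kappa\log n\rfloor$ with $\kappa$ small.

### E.2 Lower Bound

Use one screen perpendicular to the ray at a point $p$ of depth $z_*$, colored as in Appendix C.2. Its vector is $\xi=(\omega,-\omega\cdot p)$. For $|T|\le r$, with $r\le1/2$ small, we have $A=1+\tau_0$ and
$$Z=z_*+\frac{\xi\cdot T}{1+\tau_0}.$$

Let $\gamma=N(0,s^2\mathrm{Id}_4/k)$, where $s^2=1/(16|\xi|)$. Let $\gamma_\pm$ have densities $1\pm\sin(k\,\xi\cdot T)$ with respect to $\gamma$. By symmetry these are probability measures, and all three give the same mass to $\{|T|\le r\}$. Condition $\gamma_\pm$ on that ball. This yields two scene laws in $\mathcal P$ and changes each measure by at most $Ke^{-\kappa k}$ in total variation.

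*The images are close.* Fix $c'\in\mathcal C$ and put $v=(c',1)$. Since $p$ lies outside the ball $\mathcal C$, the quantity $|\xi\cdot v|=\omega\cdot(p-c')$ is bounded below uniformly in $c'$. Under $\gamma$, the component of $T$ along $v$ is independent of $\pi_{c'}T$. Hence
$$\big|\mathbb E_\gamma[\sin(k\,\xi\cdot T)\mid\pi_{c'}T]\big|\le\exp\Big(-\frac{ks^2(\xi\cdot v)^2}{2|v|^2}\Big).$$
The image is a function of $\pi_{c'}T$, so the two image laws are within $Ke^{-\kappa k}$ in total variation. Coupling one observation at a time bounds the distance between full transcripts by $nKe^{-\kappa k}$, even for adaptive learners.

*The depth laws are separated.* Use the $1$-Lipschitz function $f(z)=\sin(k(z-z_*))/k$. Its two expectations differ by
$$\frac2k\,\mathbb E_\gamma\Big[\sin(k\,\xi\cdot T)\,\sin\frac{k\,\xi\cdot T}{1+\tau_0}\ \Big|\ |T|\le r\Big].$$
As $k\to\infty$, the mean of $\sin^2(k\,\xi\cdot T)$ tends to $1/2$. On the ball, the two sines differ by at most $2k|\xi\cdot T||\tau_0|$. By Cauchy–Schwarz, the $\gamma$-mean of this bound is at most $2|\xi|s^2=1/8$. So, for large $k$, the depth laws are at least $1/(2k)$ apart in $W_1$.

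Take $k=\lceil K\log n\rceil$ with $K$ large enough that the transcripts are within $1/2$ in total variation. Le Cam's two-point inequality gives risk at least $\kappa/\log n$. ∎

## F Proof of the Depth-Map Theorem

For a matte scene and a regular ray, equation (1) holds with $L=0$ in every channel and for every $e\perp\omega$. With $1/\infty=0$, it follows that
$$D_cI_c(\omega)\,v=\frac{\nabla I(\omega)\,v}{Z(c,\omega)}\qquad(v\in\mathbb R^3).\tag{5}$$
Both sides vanish when $v$ is parallel to $\omega$.

*Step 1: countably many manifolds.* For a finite set $J\subset\Omega$, let $y_J(\zeta,c)$ list the data colors at the pixels in $J$. Let $O_J\subset\mathbb R^m\times\mathcal C$ be the open set near whose points $y_J$ is $C^1$ and $D_\zeta y_J$ is injective.

On $O_J$, the map $(\zeta,c)\mapsto(c,y_J)$ is an immersion. Cover $O_J$ by countably many open sets on which it is an embedding. Call their images $M_{J,k}$.

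*Step 2: tangency.* Fix a realization of the second scene, and let $y'_J(c)$ list its colors. Locally, $M_{J,k}$ is the zero set of a $C^1$ submersion $\Phi$. Near any camera whose rays in $J$ are regular, $c\mapsto\Phi(c,y'_J(c))$ is $C^1$. The derivative of a $C^1$ function vanishes almost everywhere on its zero set.

Thus, at almost every such camera, the graph of $y'_J$ is tangent to every $M_{J,k}$ that it meets. By Fubini's theorem, for almost every $c$ this holds almost surely, for all $J$ and $k$ at once.

*Step 3: comparison.* Fix such a $c$ and a coupling with equal images on $\Omega$. Since $\Omega$ is dense, $\nabla I=\nabla I'$ on $\Omega$. By Assumption 3, $(\zeta,c)\in O_J$ for all sufficiently large $J$. For each tangent vector $v$, Step 2 gives $a_J\in\mathbb R^m$ with
$$(D_cy'_J-D_cy_J)\,v=D_\zeta y_J\,a_J.$$
Injectivity shows that $a_J$ does not change as $J$ grows. By (5),
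$$(1/Z'-1/Z)\,\nabla I\,v\in H,$$
so $1/Z'-1/Z\in\Psi$.

For (i), restrict all functions to the stated pixels. The map
$$(\psi_1,\psi_2)\mapsto\psi_1\nabla I\,v_1+\psi_2\nabla I\,v_2$$
injects two copies of the restricted space $\Psi$ into the restricted space $H$, whose dimension is at most $m$.

For (ii), let $\psi\in\Psi$. The function $\psi\,\nabla I\,v$ belongs to $H$ and lies in the range of $\nabla I$ at every pixel. It is therefore zero, so $\psi$ vanishes wherever $\nabla I\,v\ne0$. ∎
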